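# Polynomial-time Data Reconstruction from Deep Neural Networks with Secret Uniform Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training examples can often be extracted from the weights of a neural network. Existing guarantees for such attacks mostly assume that the attacker knows the initialization, which excludes networks trained from scratch with a private seed. We show that a private seed gives no protection to a wide network whose initial weights are uniform or truncated Gaussian. For any fixed depth, with ReLU or smooth activations and all layers trained in the neural tangent parametrization, we give a polynomial-time algorithm that recovers every training input, up to sign, from the final weights alone. Polynomial width suffices, and the number of examples may be any polynomial in the dimension. The leak comes from the edge of the support of the initial distribution. For smooth activations, if the density vanishes at the edge to order $\gamma$, then consistent reconstruction is possible in polynomial time for $\gamma<1$ and impossible for $\gamma>1$.

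## 1 Introduction

Trained neural networks are routinely published while their training data is kept private. Experiments show that this can be unsafe, since recognizable training images can be computed from the weights [9, 12]. A growing theory explains such attacks for infinitely wide networks [12], for random feature models [10, 16], and for single gradients [18].

These guarantees rely on knowing the parameters before training or the update applied to them. Loo et al. [12] point out that their attack cannot be used on a network trained from scratch, since the attacker does not have the initialization. The obstacle is most serious for wide networks. At width $m$, training moves each first-layer weight by about $m^{-1/2}$, and this change is hidden under an unknown random initial value of order one. The question is then whether the training set of a deep network can be provably and efficiently recovered from the final weights alone.

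In this paper, we answer the question affirmatively for uniform and truncated Gaussian initializations. These are the default families for dense layers in PyTorch, Keras and Flax. Our contributions are as follows.

- We give a polynomial-time attack that recovers all training inputs from a network of any fixed depth and polynomial width (Theorem 1). It does not know the initialization, the labels, the loss, the step sizes or the batches. It applies to gradient descent (GD) and stochastic gradient descent (SGD) whenever each example makes a non-negligible net contribution to the updates. We verify this condition for GD with the logistic and square losses (Corollary 1).

- We identify the cause of the leak. Suppose the initial density vanishes to order $\gamma$ at the edge of its support. For smooth activations the attack succeeds for every $\gamma<1$. For every $\gamma>1$, no algorithm can consistently estimate even one input (Theorem 2).

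- The proof studies the neurons whose initial bias lies in a thin slab at the edge. We separate their positions within the slab from the rest of the network. We then control the flow of neurons across the middle of the slab uniformly over all training trajectories.

**Notation.** The norm $\|\cdot\|$ is the operator norm for matrices, and the Euclidean norm for vectors, tensors and the full parameter vector. We write $P_A$ for the projection onto the coordinates in $A$. The constants $c,C>0$ may change from line to line. They depend only on the depth, the activation, the initial density and the integer $p$ in Theorem 1. With $N$ as in that theorem, $\tilde O(B)$ denotes a quantity of magnitude at most $(N\log m)^C B$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2 m}$. This property is preserved under intersections of $m^C$ events.

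## 2 Related Work

**Reconstruction with known initialization.** Loo et al. [12] prove that, at infinite width, a zero of their reconstruction objective recovers the training set. The objective involves the difference between the final and initial weights. Finite-width guarantees for random feature models are obtained in [10, 16]. Wang, Lee and Lei [18] recover linearly independent inputs by tensor decomposition from one gradient, evaluated at known parameters. We also finish with a tensor decomposition. In contrast to these works, we observe no gradient and no weight difference, and all layers are trained for many steps.

**Reconstruction from the final weights.** The attack of Haim et al. [9] uses only the final weights, through the optimality conditions of margin maximization. Under these conditions and two further assumptions, [15] constructs, for one-dimensional inputs, a finite set of which a constant fraction are training points. Limitations of this approach are shown in [13], and the role of weight decay is studied in [21]. Our result needs no stationarity or regularization, holds in every dimension, and recovers all inputs.

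**Initialization as a source of privacy.** The effect of withholding the initialization is examined experimentally in [2]. For deterministic shifts, Shepp [14] proved that an i.i.d. sequence cannot be perfectly distinguished from any of its square-summable translates if its density is positive and has finite Fisher information, and that this condition is necessary. Our threshold reflects the same phenomenon, since a density vanishing to order $\gamma$ has finite Fisher information exactly when $\gamma>1$. In our setting the shift depends on the sequence, and the data must be decoded from it efficiently.

**Techniques.** Xu and Zhu [19] count neurons in slabs uniformly by VC dimension and McDiarmid's inequality. They combine this count with a Euclidean bound on the weight change to bound the number of sign changes. We apply that argument to threshold crossings of the biases, with uniformity over the training coefficients. Our treatment of ReLU backpropagation by sparse perturbations follows [1]. Lemma 4 is a quantitative, non-Gaussian form of the gradient independence computation in [20]. Our test functions are cut-off versions of the score tensors of [11].

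## 3 Main Result

### 3.1 Problem Setup

For an input $z\in\mathbb R^{d+1}$, consider the network with $L\ge1$ hidden layers of width $m$:
$$
g^1=W^1z,\qquad h^\ell=\sigma(g^\ell),\qquad g^\ell=\frac{W^\ell h^{\ell-1}}{\sqrt m}\ \ (2\le \ell\le L),\qquad f(z;\theta)=\frac{\langle a,h^L\rangle}{\sqrt m},
$$
where $\theta=(W^1,\dots,W^L,a)$. The activation is either *smooth* (tanh, logistic sigmoid or softplus) or *piecewise linear* (ReLU or leaky ReLU). Its argument may be multiplied by a fixed positive gain. We set $\gamma_*=1$ in the smooth case and $\gamma_*=1/3$ in the piecewise linear case.

Let $\Sigma^\ell=\mathrm{diag}(\sigma'(g^\ell))$. Backpropagation computes $u^L=a$ and $u^{\ell-1}=(W^\ell)^\top\Sigma^\ell u^\ell/\sqrt m$, and
$$
\nabla_{W^1}f=\frac{\Sigma^1u^1z^\top}{\sqrt m},\qquad \nabla_{W^\ell}f=\frac{\Sigma^\ell u^\ell (h^{\ell-1})^\top}{m}\ \ (\ell\ge2),\qquad \nabla_af=\frac{h^L}{\sqrt m}. \tag{1}
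$$

The entries of $\theta(0)$ are i.i.d. with variance one and density
$$
\rho(y)=(b^2-y^2)^\gamma\rho_0(y),\qquad |y|\le b.
$$
Here $\gamma\ge0$, and $\rho_0$ is smooth, positive, even and log-concave on $[-b,b]$. The uniform and truncated Gaussian laws have $\gamma=0$.

The training inputs are $z_i=(s_i,x_i)$ for $1\le i\le n$, where $s_i\in\mathbb R$ and $x_i\in\mathbb R^d$ is a unit vector. They are fixed before $\theta(0)$ is drawn. We write the $j$-th row of $W^1$ as $(v_j,w_j)$ and call $v_j$ the bias. It is a bias in the usual sense when all $s_i$ are equal, but we do not require this.

Training has the form
$$
\theta(t+1)=\theta(t)+\sum_{i=1}^n c_i(t)\nabla_\theta f(z_i;\theta(t)),\qquad 0\le t<T,
$$
where the coefficients $c_i(t)$ may depend arbitrarily on the data and on $\theta(0)$. This covers GD and SGD with any loss, step sizes and batches. The net coefficient of example $i$ is $\alpha_i=\sum_t c_i(t)$. The attacker knows $\theta(T)$, $\sigma$, $\rho$ and $n$.

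### 3.2 Main Theorem

Fix an integer $p\ge1$ and let $r=2p+1$. Choose a polynomial $Q$ such that the distribution $Q\sigma^{(r+1)}$ is a nonnegative measure whose support contains $0$. In the piecewise linear case take $Q(y)=y^{r-1}$. In the smooth case $\sigma^{(r+1)}$ is a nonzero polynomial in a rescaled tanh, so it has finitely many sign changes, and we take $Q$ with the same signs. Let $q=\deg Q$ and $\chi(y)=(1-(y/b)^{2d})^{r+1}$. Define the tensor-valued function
$$
\Psi(w)=\frac{1}{\prod_{k=1}^d\rho(w_k)}\,\nabla^{\otimes r}\Big[(1,w)^{\otimes q}\prod_{k=1}^d\rho(w_k)\chi(w_k)\Big]\in(\mathbb R^d)^{\otimes r}\otimes(\mathbb R^{d+1})^{\otimes q}
$$
for $w\in(-b,b)^d$, and set $\Psi=0$ elsewhere. Finally, let
$$
R=m^{(\gamma_*-\gamma)/8},\qquad \delta=R/\sqrt m,\qquad \lambda=\sqrt m\,\rho(b-\delta).
$$

**The attack.**

1. Backpropagate the probe input $z_0=(0,e_1)$ through the trained network to obtain $\hat u=u^1(z_0;\theta(T))$.
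2. Let $E=\{j:v_j(T)\ge b-\delta\}$ and compute $\widehat M=\lambda^{-1}\sum_{j\in E}\hat u_j\Psi(w_j(T))$.
3. Group the modes of $\widehat M$ into the first $p$, the next $p$, and the rest. Decompose this tensor into $n$ rank-one terms by Proposition 2 in Appendix D. For each term, output the top singular vector $\hat x_i\in\mathbb R^d$ of its flattening along the first original mode.

For fixed $L$ and $p$, the attack takes $\mathrm{poly}(m,n,d)$ arithmetic operations.

**Theorem 1.** *Suppose $\gamma<\gamma_*$. Let $N\ge2$ satisfy*
$$
n,d\le N,\qquad \frac1N\le|s_i|\le\frac12\ \text{ for all } i,\qquad \lambda_{\min}\big((\langle x_i,x_k\rangle^p)_{i,k\le n}\big)\ge\frac1N, \tag{2}
$$
*and let $m\ge N^C$. With probability at least $1-1/N$, the following holds. If*
$$
\sum_{t,i}|c_i(t)|\le N\qquad\text{and}\qquad \min_i|\alpha_i|\ge\frac1N, \tag{3}
$$
*then, after reordering, the outputs satisfy $\min_\pm\|\hat x_i\pm x_i\|\le1/N$ for every $i$.*

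**Corollary 1.** *Suppose $\gamma<\gamma_*$ and (2) holds. Run GD for $1\le T\le N$ steps with step size $1/N\le\eta\le N$ on one of the following losses.*

*(a) The logistic loss $\sum_i\log(1+e^{-y_if(z_i;\theta)})$, with arbitrary labels $y_i\in\{\pm1\}$.*

*(b) The square loss $\frac12\sum_i(y_i-f(z_i;\theta))^2$, with $\eta\le c/n$. Here the labels lie in $[-N,N]$, have densities bounded by $N$, and are independent of each other and of $\theta(0)$.*

*If $m\ge N^C$, then with probability at least $1-1/N$ the attack recovers every $x_i$, up to sign, with error at most $1/N$.*

**Remark 1.** For $p=1$, the last condition in (2) is linear independence. For general $p$, it holds by Gershgorin's theorem if $|\langle x_i,x_k\rangle|\le(2n)^{-1/p}$ for $i\ne k$. A constant $p$ therefore covers any polynomial number of uniformly random inputs.

**Remark 2.** The sign cannot be recovered in general. For tanh, replacing $(z_i,y_i)$ by $(-z_i,-y_i)$ leaves both losses unchanged. The ambiguity disappears if the inputs are known to have nonnegative entries.

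For fixed data and a fixed training schedule, we may take $N=m^{1/C}$, so the error is at most $m^{-c}$. The next theorem shows that the restriction $\gamma<1$ for smooth activations is sharp, up to the endpoint.

**Theorem 2.** *Let $\sigma$ be smooth and $\gamma>1$. Fix $L,n,T$, $d\ge2$, labels $y_i\in\{\pm1\}$ and $\eta\le c/n$. Let $s_i=1/2$, let the $x_i$ be i.i.d. uniform on the sphere, and run GD on the logistic loss. For every possibly randomized estimator $\hat x$ based on $\theta(T)$ and every sequence $\varepsilon_m\to0$,*
$$
\mathbb P\Big[\min_{i,\pm}\|\hat x\pm x_i\|\le\varepsilon_m\Big]\to0\qquad\text{as } m\to\infty .
$$

The threshold has a simple interpretation. Training moves each bias by about $m^{-1/2}$, and about $m^{(1-\gamma)/2}$ biases start within that distance of the edge. When $\gamma<1$ there are polynomially many of them, and their net flow exceeds the random fluctuation in their number. When $\gamma>1$ there are typically none.

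Corollary 1 and Theorem 2 are proved in Appendices B and C.

## 4 Proof of Theorem 1

Throughout this section $m\ge N^C$ with $C$ sufficiently large. In particular, each $\tilde O(1)$ factor below is smaller than any fixed positive power of $m$ with which it is compared.

### 4.1 Proof Overview

The main step shows that the neurons in $E$ give access to the moments of a shallow network whose hidden weights are the training inputs. The depth affects only its coefficients.

**Proposition 1.** *Let $\psi:\mathbb R^d\to\mathbb R$ have supremum norm and Lipschitz constant at most $N^C$. W.o.p., for all trajectories with $\sum_{t,i}|c_i(t)|\le N$,*
$$
\frac1\lambda\sum_{j\in E}\hat u_j\psi(w_j(T))=\sum_{i=1}^n\alpha_is_i\kappa_i\,\mathbb E_{w\sim\rho^{\otimes d}}\big[\psi(w)\sigma'(bs_i+\langle w,x_i\rangle)\big]+\tilde O(1/R).
$$
*Here $\kappa_1,\dots,\kappa_n\in[c,C]$ are functions of $\theta(0)$ and the inputs, and do not depend on $\psi$.*

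The function $\Psi$ turns each of these expectations into a rank-one tensor that is bounded away from zero.

**Lemma 1.** *Every entry of $\Psi$ has supremum norm and Lipschitz constant at most $N^C$. For every unit vector $x$ and every $|t|\le b/2$, there is a tensor $\nu$ with $c\le\|\nu\|\le N^C$ such that*
$$
\mathbb E_{w\sim\rho^{\otimes d}}\big[\Psi(w)\sigma'(t+\langle w,x\rangle)\big]=x^{\otimes r}\otimes\nu .
$$

*Proof of Theorem 1.* Apply Proposition 1 to each entry of $\Psi$. By Lemma 1, w.o.p. $\widehat M$ is entrywise within $\tilde O(1/R)$ of
$$
M=\sum_{i=1}^n x_i^{\otimes p}\otimes x_i^{\otimes p}\otimes(\alpha_is_i\kappa_i\,x_i\otimes\nu_i).
$$
By (2), the matrix with columns $x_i^{\otimes p}$ has singular values in $[N^{-1/2},N^{1/2}]$. By (2) and (3), the third factors have norms in $[N^{-C},N^C]$. The absolute cosine between two third factors is at most $|\langle x_i,x_k\rangle|$. This is at most $1-1/(pN)$, because (2) gives $1-|\langle x_i,x_k\rangle|^p\ge1/N$.

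Thus Proposition 2 applies with $K=N^C$. Since $R$ is a fixed positive power of $m$, we may take its accuracy and failure probability to be any fixed negative power of $N$. Each rank-one term has norm at least $N^{-C}$, so the top singular vector of its approximation is within $1/N$ of $\pm x_i$. ∎

### 4.2 Proof of Proposition 1

Define the slab and the rescaled positions in it by
$$
S=\{j:v_j(0)\ge b-2\delta\},\qquad D_j=\sqrt m\,(b-\delta-v_j(0))\in[-R,R]\quad (j\in S).
$$
Let $\mu=\mathbb E|S|$, which is of order $m\delta^{1+\gamma}=R^{1+\gamma}m^{(1-\gamma)/2}$. Set $\omega=1$ in the smooth case and $\omega=m^{1/6}$ in the piecewise linear case. Then $R^4\omega^2=m^{(1-\gamma)/2}$, and so
$$
cR^5\omega^2\le\mu\le CR\sqrt m\le Cm^{5/8},\qquad c\mu/R\le\lambda\le C\mu/R. \tag{4}
$$

Let $\bar\theta$ be obtained from $\theta(0)$ by setting $v_j=b$ for every $j\in S$. Its layers are independent and each has i.i.d. rows. Moreover, $\bar\theta$ determines $S$, and given $\bar\theta$ the variables $(D_j)_{j\in S}$ are i.i.d. Their distribution function $G$ has density $\sqrt m\rho(b-\delta-y/\sqrt m)/\mu$ on $[-R,R]$. Hence
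$$
G'(0)=\lambda/\mu,\qquad G'\le C/R,\qquad |G''|\le C/R^2\ \text{ on } [-R/2,R/2]. \tag{5}
$$

A bar denotes evaluation at $\bar\theta$, and a subscript $i\in\{0,\dots,n\}$ denotes the input $z_i$. Define $\bar J^1_i=I$ and $\bar J^\ell_i=\bar\Sigma^\ell_i\bar W^\ell\bar J_i^{\ell-1}/\sqrt m$, so that $\bar u^1_i=(\bar J^L_i)^\top\bar a$. For $j\in S$ let
$$
\beta_j=\bar u^1_{0j}\,\psi(\bar w_j),\qquad \zeta_j=\big(s_i\,\sigma'(\bar g^1_{ij})\,\bar u^1_{ij}\big)_{i=1}^n\in\mathbb R^n .
$$

We work on three events, which are shown in Section 4.3 to hold w.o.p. The event $\Omega_1$ is that, for all $0\le i\le n$ and all layers:

- (a) $\|\bar W^\ell\|\le C\sqrt m$ and $|S|\le2\mu$;
- (b) $c\sqrt m\le\|\bar h^\ell_i\|\le C\sqrt m$, and $\|\bar h^\ell_i\|_\infty,\|\bar u^\ell_i\|_\infty\le\log m$;
- (c) $\#\{k:|\bar g^\ell_{ik}|\le m^{-1/3}\}\le Cm^{2/3}$ and $\#\{j\in S:|\bar g^1_{ij}|\le m^{-1/6}\}\le CRm^{1/3}$;
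- (d) $\|P_F\bar W^\ell\bar J^{\ell-1}_iP_A\|\le\sqrt{|F|+|A|}\,\log m$ for $\ell\ge2$ and all sets $F,A$.

The event $\Omega_2$ is that, for $1\le i\le n$,
$$
\sum_{j\in S}\beta_j=\tilde O(\sqrt\mu),\qquad \sum_{j\in S}\beta_j\zeta_{ji}=\mu s_i\kappa_i\,\mathbb E\big[\psi(w)\sigma'(bs_i+\langle w,x_i\rangle)\big]+\tilde O(\sqrt\mu), \tag{6}
$$
with $\kappa_i\in[c,C]$ given by Lemma 4 below. The event $\Omega_3$ is that
$$
\sup_{\alpha\in\mathbb R^n,\,y\in\mathbb R}\Big|\sum_{j\in S}\beta'_j\Big(\mathbf 1\{D_j\le\langle\alpha,\zeta_j\rangle+y\}-G(\langle\alpha,\zeta_j\rangle+y)\Big)\Big|\le C\|\beta'\|\sqrt n\log m \tag{7}
$$
both for $\beta'=\beta$ and for $\beta'\equiv1$. On $\Omega_1$ we have $\beta_j=\tilde O(1)$, so the right side of (7) is $\tilde O(\sqrt\mu)$. The supremum is needed because the actual coefficients $\alpha$ depend on the $D_j$.

The next lemma compares nearby networks with $\bar\theta$. Let $\mathcal B=\{\theta:\|\theta-\bar\theta\|\le N\log m\}$.

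**Lemma 2.** *On $\Omega_1$, for all $\theta\in\mathcal B$ and $0\le i\le n$:*

*(i) $\|\nabla f(z_i;\theta)\|\le C$ and $\|\nabla f(z_i;\theta)-\nabla f(z_i;\bar\theta)\|=\tilde O(m^{-1/6})$;*

*(ii) $\|P_A(u^1_i-\bar u^1_i)\|=\tilde O(\omega)$ whenever $|A|\le m^{2/3}$;*

*(iii) $\|P_S(\Sigma^1_iu^1_i-\bar\Sigma^1_i\bar u^1_i)\|^2=\tilde O(R\omega^2)$.*

We have $\|\theta(0)-\bar\theta\|\le2\delta\sqrt{2\mu}\le Cm^{-1/16}$. By (i) and induction, $\|\theta(t)-\bar\theta\|\le1+CN$, so the whole trajectory lies in $\mathcal B$. By (1), the rescaled displacement $\Delta_j=\sqrt m(v_j(T)-v_j(0))$ satisfies
$$
\Delta_j=\sum_{t,i}c_i(t)\,s_i\,\sigma'(g^1_{ij}(t))\,u^1_{ij}(t). \tag{8}
$$
Thus (iii) and the triangle inequality give
$$
\sum_{j\in S}(\Delta_j-\langle\alpha,\zeta_j\rangle)^2=\tilde O(R\omega^2). \tag{9}
$$

We claim that
$$
|E\setminus S|=\tilde O(\omega^2). \tag{10}
$$
If $j\in E\setminus S$, then $\Delta_j>R$. Since $|\bar u^1_{ij}|\le\log m$, (8) forces $\sum_{t,i}|c_i(t)|\,|u^1_{ij}(t)-\bar u^1_{ij}|\ge1$. By (ii), every $A\subset E\setminus S$ with $|A|\le m^{2/3}$ then has $|A|=\tilde O(\omega^2)$. This bound is below $\lfloor m^{2/3}\rfloor$, which proves (10). In particular $|E|\le3\mu\le m^{2/3}$.

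Let $\bar E=\{j\in S:D_j\le\langle\alpha,\zeta_j\rangle\}$. We decompose
$$
\begin{aligned}
\sum_{j\in E}\hat u_j\psi(w_j(T))={}&\sum_{j\in E}\big(\hat u_j\psi(w_j(T))-\bar u^1_{0j}\psi(\bar w_j)\big)+\Big(\sum_{j\in E}-\sum_{j\in\bar E}\Big)\bar u^1_{0j}\psi(\bar w_j)\\
&+\sum_{j\in S}\beta_j\big(\mathbf 1\{j\in\bar E\}-G(\langle\alpha,\zeta_j\rangle)\big)+\sum_{j\in S}\beta_jG(\langle\alpha,\zeta_j\rangle).
\end{aligned} \tag{11}
$$
We show that the first three terms are $\tilde O(\mu/R^2)$ and then evaluate the fourth.

***First term.*** By Cauchy–Schwarz, Lemma 2(ii), the bounds on $\psi$ and $\theta(T)\in\mathcal B$, this term is $\tilde O(\omega\sqrt\mu)$. By (4), it is $\tilde O(\mu/R^2)$.

***Second term.*** For $j\in S$, we have $j\in E$ exactly when $D_j\le\Delta_j$. If $j\in S$ belongs to only one of $E$ and $\bar E$, then
$$
|D_j-\langle\alpha,\zeta_j\rangle|\le1/R\qquad\text{or}\qquad|\Delta_j-\langle\alpha,\zeta_j\rangle|>1/R .
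$$
Apply (7) with $\beta'\equiv1$ at $y=1/R$ and $y=-2/R$, and use $G'\le C/R$. This shows that the first alternative holds for $\tilde O(\mu/R^2+\sqrt\mu)$ indices. By (9), the second holds for $\tilde O(R^3\omega^2)$ indices. With (10) and (4), we get $|E\triangle\bar E|=\tilde O(\mu/R^2)$. Each summand is $\tilde O(1)$, so the term has the same bound.

***Third term.*** By (7), this term is $\tilde O(\sqrt\mu)$, which is $\tilde O(\mu/R^2)$ by (4).

***Fourth term.*** We have $|\langle\alpha,\zeta_j\rangle|\le CN\log m\le R/2$. By (5),
$$
G(\langle\alpha,\zeta_j\rangle)=G(0)+\frac\lambda\mu\langle\alpha,\zeta_j\rangle+\tilde O(R^{-2}).
$$
Multiplying by $\beta_j$, summing, and using (6), we find that the fourth term equals
$$
\lambda\sum_{i=1}^n\alpha_is_i\kappa_i\,\mathbb E\big[\psi(w)\sigma'(bs_i+\langle w,x_i\rangle)\big]+\tilde O(\mu/R^2).
$$

Dividing (11) by $\lambda\ge c\mu/R$ proves Proposition 1 on $\Omega_1\cap\Omega_2\cap\Omega_3$. ∎

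### 4.3 $\Omega_1$, $\Omega_2$ and $\Omega_3$ hold with overwhelming probability

When we condition on some layers, we assume those bounds in $\Omega_1$ that involve only these layers. For $\xi$ with i.i.d. entries from $\rho$ and a fixed vector $H\neq0$, the variable $\langle\xi,H\rangle$ has sub-Gaussian norm at most $C\|H\|$. It is log-concave with variance $\|H\|^2$, so its density is at most $C/\|H\|$.

**Lemma 3.** *$\Omega_1$ holds w.o.p.*

*Proof.* Part (a) follows from Chernoff's bound, the norm bound for matrices with i.i.d. bounded centered entries, and $\|\bar W^1-W^1(0)\|\le2R$. It implies $\|\bar h_i^\ell\|\le C\sqrt m$ and $\|\bar J_i^\ell\|\le C$.

For (b) and (c) we proceed layer by layer. Given the earlier layers, the entries of $\bar g^\ell_i$ are i.i.d., with sub-Gaussian norm and density at most $C$. For $\ell\ge2$ they are symmetric. For $\ell=1$ they agree with a symmetric variable except with probability $\mu/m$. So each exceeds some $c>0$ with probability at least $1/4$, and $\sigma(c)>0$. Chernoff's bound and sub-Gaussian tails now give the claims on $\bar h^\ell_i$ and the first count in (c). The second count is binomial with mean at most $C\mu m^{-1/6}\le CRm^{1/3}$. Given the hidden layers, each entry of $\bar u^\ell_i$ is the inner product of $\bar a$ with a vector of norm at most $C$. Hoeffding's inequality completes (b).

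For (d), condition on the layers before $\ell$. There are at most $(2m)^k$ pairs $(F,A)$ with $|F|+|A|=k$. For each, the norm is at most twice the maximum of $|\langle y,\bar W^\ell\bar J^{\ell-1}_iy'\rangle|$ over at most $9^k$ pairs of unit vectors from $1/4$-nets. Each such variable exceeds $\frac12\sqrt k\log m$ with probability at most $2e^{-ck\log^2m}$. A union bound finishes the proof. ∎

For $\Omega_2$ we need the probe and a training input to have positively correlated backward signals, with the same correlation at every neuron.

**Lemma 4.** *There are functions $\kappa_i$ of the hidden layers of $\bar\theta$ such that, w.o.p., $c\le\kappa_i\le C$ and*
$$
\langle\bar J^L_0e_j,\bar J^L_ie_j\rangle=\kappa_i+\tilde O(m^{-1/2})\qquad\text{for all } 1\le i\le n,\ 1\le j\le m .
$$

**Lemma 5.** *$\Omega_2$ and $\Omega_3$ hold w.o.p.*

*Proof.* Condition on the hidden layers of $\bar\theta$. The sum $\sum_{j\in S}\beta_j$ is the inner product of $\bar a$ with a vector of norm $\tilde O(\sqrt\mu)$. Hoeffding's inequality gives the first part of (6).

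Let $\Lambda$ be diagonal with $\Lambda_{jj}=\mathbf 1\{j\in S\}\psi(\bar w_j)\sigma'(bs_i+\langle\bar w_j,x_i\rangle)$. Then
$$
\sum_{j\in S}\beta_j\zeta_{ji}=s_i\,\bar a^\top\bar J^L_0\Lambda(\bar J^L_i)^\top\bar a .
$$
The matrix in this quadratic form has Frobenius norm $\tilde O(\sqrt\mu)$. By the Hanson–Wright inequality, w.o.p. the form is within $\tilde O(\sqrt\mu)$ of the trace $\sum_j\Lambda_{jj}\langle\bar J^L_0e_j,\bar J^L_ie_j\rangle$. By Lemma 4, this trace is $\kappa_i\operatorname{tr}\Lambda+\tilde O(\sqrt\mu)$. Finally, the $\Lambda_{jj}$ are unconditionally i.i.d., and $S$ is independent of the $\bar w_j$. Bernstein's inequality gives, w.o.p.,
$$
\operatorname{tr}\Lambda=\mu\,\mathbb E[\psi(w)\sigma'(bs_i+\langle w,x_i\rangle)]+\tilde O(\sqrt\mu).
$$
This proves (6).

For $\Omega_3$, condition on $\bar\theta$, which fixes $S$, $\beta'$ and the $\zeta_j$. The sets $\{j\in S:D_j\le\langle\alpha,\zeta_j\rangle+y\}$ are cut out of the points $(\zeta_j,D_j)\in\mathbb R^{n+1}$ by half-spaces, a class of VC dimension $n+2$. By Sauer's lemma there are at most $(m+1)^{n+2}$ such sets. Symmetrization and the maximal inequality for Rademacher sums bound the expected supremum in (7) by $C\|\beta'\|\sqrt{n\log m}$. Changing $D_j$ changes the supremum by at most $|\beta'_j|$. By McDiarmid's inequality, it exceeds its mean by $\|\beta'\|\log m$ with probability at most $e^{-2\log^2m}$. ∎

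## 5 Conclusion

We have shown that the training inputs of a wide deep network can be recovered in polynomial time from its final weights when the secret initialization is uniform or truncated Gaussian. For smooth activations, the order of vanishing of the initial density has a threshold at $\gamma=1$.

The result concerns the neural tangent parametrization. The exponent in the width is large and depends on the depth, so we do not claim a practical attack. We also do not settle the endpoint $\gamma=1$, or the range $\gamma\ge1/3$ for piecewise linear activations.

## Appendix A. Proofs of Technical Lemmas in Section 4

### A.1 Proof of Lemma 1

Each entry of $\Psi$ is a product of $d$ univariate factors. All but at most $r+q$ of them equal $\chi\in[0,1]$. The others have the form $\rho^{-1}(\rho\chi y^l)^{(k)}$ with $k\le r$ and $l\le q$. Now $\rho\chi$ is $(b^2-y^2)^{\gamma+r+1}$ times a function that is bounded by $N^C$ together with its first $r+1$ derivatives. So every factor vanishes at $\pm b$ and has supremum norm and Lipschitz constant at most $N^C$. This proves the first claim.

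Let $\Theta(w)=(1,w)^{\otimes q}\prod_k\rho(w_k)\chi(w_k)$, extended by zero. It is $C^r$ with compact support. Let $\vartheta(y)$ be its integral over the hyperplane $\langle w,x\rangle=y$. The expectation in the lemma is $\int\sigma'(t+\langle w,x\rangle)\nabla^{\otimes r}\Theta(w)\,dw$. In an orthonormal basis containing $x$, every entry with a derivative orthogonal to $x$ integrates to zero. The expectation is therefore $x^{\otimes r}\otimes\nu$, with
$$
\nu=\int\sigma'(t+y)\,\vartheta^{(r)}(y)\,dy .
$$
The bound $\|\nu\|\le N^C$ follows from the first claim.

For the lower bound, let $Z=(\int\rho\chi)^d$. Since $\int\rho\chi\ge\max\{c,1-C/d\}$, we have $Z\ge c$. Let $\tilde w$ have i.i.d. entries with density proportional to $\rho\chi$, and let $p_Y$ be the density of $Y=\langle\tilde w,x\rangle$. There is a tensor $U$ with $\|U\|\le C$ and $\langle U,(1,w)^{\otimes q}\rangle=Q(t+\langle w,x\rangle)$. Then $\langle U,\vartheta(y)\rangle=ZQ(t+y)p_Y(y)$, and integration by parts gives
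$$
|\langle U,\nu\rangle|=Z\int p_Y(y-t)\,(Q\sigma^{(r+1)})(dy).
$$
The measure $Q\sigma^{(r+1)}$ is nonnegative and gives positive mass to $[-b/4,b/4]$. It remains to show $p_Y\ge c$ on $[-3b/4,3b/4]$. As $p_Y$ is even and log-concave, it suffices to bound $p_Y(3b/4)$.

The variable $\tilde w_1$ is symmetric, and $\mathbb P[\tilde w_1\ge0.9b]\ge c$ uniformly in $d$. Hence $\log\mathbb Ee^{y\tilde w_1}\ge\min\{cy^2,0.8b|y|\}$ for all $y$. For a sufficiently large constant $K$, this gives $\log\mathbb Ee^{Kx_k\tilde w_k}\ge0.8bKx_k^2$ for each coordinate $x_k$ of $x$. So $\mathbb Ee^{KY}\ge e^{0.8bK}\ge2e^{0.75bK}$. Hoeffding's lemma gives $\mathbb Ee^{2KY}\le e^{2K^2b^2}$. By the Paley–Zygmund inequality, $\mathbb P[Y\ge3b/4]\ge c$. By Chebyshev's inequality, $\mathbb P[3b/4\le Y\le C]\ge c/2$ for a large constant $C$. Since $p_Y$ is nonincreasing on $[0,\infty)$, we get $p_Y(3b/4)\ge c/(2C)$. ∎

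### A.2 Proof of Lemma 2

We drop the index $i$. On $\mathcal B$, the norms of $W^\ell$, $h^\ell$ and $u^\ell$ are at most $C\sqrt m$. Induction over the layers gives $\|g^\ell-\bar g^\ell\|+\|h^\ell-\bar h^\ell\|=\tilde O(1)$. Put $\epsilon^\ell=(\Sigma^\ell-\bar\Sigma^\ell)u^\ell$. Then
$$
\|\epsilon^\ell\|\le\|\sigma'(g^\ell)-\sigma'(\bar g^\ell)\|\log m+C\|u^\ell-\bar u^\ell\|, \tag{12}
$$
$$
u^{\ell-1}-\bar u^{\ell-1}=\frac{1}{\sqrt m}\Big[(W^\ell-\bar W^\ell)^\top\Sigma^\ell u^\ell+(\bar W^\ell)^\top\epsilon^\ell+(\bar W^\ell)^\top\bar\Sigma^\ell(u^\ell-\bar u^\ell)\Big]. \tag{13}
$$

In the smooth case $\sigma'$ is Lipschitz. Downward induction in (12) and (13) gives $\|u^\ell-\bar u^\ell\|+\|\epsilon^\ell\|=\tilde O(1)$. Together with (1), this proves all three claims.

In the piecewise linear case, $\epsilon^\ell$ is supported on $F^\ell=\{k:g^\ell_k\bar g^\ell_k\le0\}$. Each $k\in F^\ell$ has $|\bar g^\ell_k|\le m^{-1/3}$ or $|g^\ell_k-\bar g^\ell_k|>m^{-1/3}$. By part (c) of $\Omega_1$, $|F^\ell|=\tilde O(m^{2/3})$. The same induction now gives $\|u^\ell-\bar u^\ell\|+\|\epsilon^\ell\|=\tilde O(m^{1/3})$, and (i) follows from (1).

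Unrolling (13) yields
$$
u^1-\bar u^1=(\bar J^L)^\top(a-\bar a)+\frac1{\sqrt m}\sum_{\ell=2}^L(\bar J^{\ell-1})^\top\Big[(W^\ell-\bar W^\ell)^\top\Sigma^\ell u^\ell+(\bar W^\ell)^\top P_{F^\ell}\epsilon^\ell\Big].
$$
The terms without $\epsilon^\ell$ have norm $\tilde O(1)$. After applying $P_A$, part (d) of $\Omega_1$ bounds each remaining term by $\tilde O(m^{-1/2}m^{1/3}m^{1/3})=\tilde O(m^{1/6})$. This proves (ii).

Finally, use the threshold $m^{-1/6}$ and the second count in (c) to get $|F^1\cap S|=\tilde O(Rm^{1/3})$. Write $\Sigma^1u^1-\bar\Sigma^1\bar u^1=\Sigma^1(u^1-\bar u^1)+(\Sigma^1-\bar\Sigma^1)\bar u^1$. Then (iii) follows from (ii) with $A=S$ and from $\|\bar u^1\|_\infty\le\log m$. ∎

### A.3 Proof of Lemma 4

Fix $i$ and $j$. For $k\in\{0,i\}$ let $U^\ell_k=\bar J^\ell_ke_j$ and $H^\ell_k=\bar h^\ell_k/\sqrt m$. With $\xi\sim\rho^{\otimes m}$, define
$$
\pi_\ell=\mathbb E_\xi\big[\sigma'(\langle\xi,H^\ell_0\rangle)\,\sigma'(\langle\xi,H^\ell_i\rangle)\big],\qquad\kappa_i=\prod_{\ell=1}^{L-1}\pi_\ell .
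$$
These do not depend on $j$, and $\pi_\ell\le C$. For ReLU the vectors $H^\ell_k$ are nonnegative and nonzero, so Harris's inequality gives $\pi_\ell\ge c$. For the other activations $\sigma'$ is positive and bounded below on compact sets, so Chebyshev's inequality gives $\pi_\ell\ge c$.

We prove by induction that, w.o.p., for $k,k'\in\{0,i\}$,
$$
\langle U^\ell_k,H^\ell_{k'}\rangle=\tilde O(m^{-1/2}),\qquad\langle U^\ell_0,U^\ell_i\rangle=\pi_1\cdots\pi_{\ell-1}+\tilde O(m^{-1/2}). \tag{14}
$$
For $\ell=1$ this holds because $U^1_k=e_j$. For the induction step, condition on the first $\ell$ layers and drop the superscript. The two inner products at layer $\ell+1$ are averages of $m$ independent copies of
$$
X_1=\langle\xi,U_k\rangle\,\sigma'(\langle\xi,H_k\rangle)\,\sigma(\langle\xi,H_{k'}\rangle),\qquad X_2=\langle\xi,U_0\rangle\langle\xi,U_i\rangle\,\sigma'(\langle\xi,H_0\rangle)\,\sigma'(\langle\xi,H_i\rangle).
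$$
Both have sub-exponential norm at most $C$. By Bernstein's inequality, the averages are w.o.p. within $\tilde O(m^{-1/2})$ of the means, which we now compute.

Let $\phi(y)=m(\sigma(y+1/m)-\sigma(y))$. Since $\sigma'$ has bounded variation,
$$
|\phi|\le C,\qquad|\phi'|\le Cm,\qquad\|\phi'\|_{L^1}\le C,\qquad\|\phi-\sigma'\|_{L^1}\le C/m .
$$
Write $\phi_k=\phi(\langle\xi,H_k\rangle)$, and define $\phi'_k,\sigma_k,\sigma'_k$ in the same way. As $\langle\xi,H_k\rangle$ has bounded density, $\mathbb E|\phi'_k|\le C$ and $\mathbb E(\phi_k-\sigma'_k)^2\le C/m$. Replacing $\sigma'$ by $\phi$ therefore changes $\mathbb EX_1$, $\mathbb EX_2$ and $\pi_\ell$ by at most $Cm^{-1/2}$.

Let $\tau(y)=\rho(y)^{-1}\int_{|y|}^bt\rho(t)\,dt$ be the Stein kernel of $\rho$ (see [7]). It satisfies $0\le\tau\le b^2$ and $\mathbb E\tau(\xi_l)=1$. Integration by parts gives $\mathbb E[\xi_lF(\xi)]=\mathbb E[\tau(\xi_l)\partial_lF(\xi)]$ for Lipschitz $F$. Write $\langle U,H\rangle_\tau=\sum_l\tau(\xi_l)U_lH_l$. Up to errors of $Cm^{-1/2}$,
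$$
\begin{aligned}
\mathbb EX_1&=\mathbb E\big[\langle U_k,H_k\rangle_\tau\,\phi'_k\sigma_{k'}+\langle U_k,H_{k'}\rangle_\tau\,\phi_k\sigma'_{k'}\big],\\
\mathbb EX_2&=\mathbb E\big[\langle U_0,U_i\rangle_\tau\,\phi_0\phi_i\big]+\mathbb E\big[\langle\xi,U_i\rangle\big(\langle U_0,H_0\rangle_\tau\,\phi'_0\phi_i+\langle U_0,H_i\rangle_\tau\,\phi_0\phi'_i\big)\big].
\end{aligned}
$$
We have $\|U_k\|\le C$ and $\|H_k\|_\infty\le m^{-1/2}\log m$. By Hoeffding's inequality and (14), w.o.p. over $\xi$, every $\langle U_k,H_{k'}\rangle_\tau$ is $\tilde O(m^{-1/2})$, while $\sigma_{k'}$ and $\langle\xi,U_i\rangle$ are $\tilde O(1)$. The integrands are always at most $m^C$, so the exceptional event is negligible. Using $\mathbb E|\phi'_k|\le C$, we conclude that $\mathbb EX_1$ and the second term of $\mathbb EX_2$ are $\tilde O(m^{-1/2})$.

For the remaining term, fix a coordinate $l$. Setting $\xi_l=0$ shifts $\langle\xi,H_k\rangle$ by $\tilde O(m^{-1/2})$ and leaves a variable that has bounded density and is independent of $\xi_l$. Since $\|\phi'\|_{L^1}\le C$, this changes $\phi_0\phi_i$ by $\tilde O(m^{-1/2})$ in $L^1$. Hence $\mathbb E[\tau(\xi_l)\phi_0\phi_i]=\pi_\ell+\tilde O(m^{-1/2})$. As $\sum_l|U_{0l}U_{il}|\le C$, we obtain $\mathbb EX_2=\pi_\ell\langle U_0,U_i\rangle+\tilde O(m^{-1/2})$. This proves (14) for $\ell+1$. A union bound over $i$ and $j$ completes the proof. ∎

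## Appendix B. Proof of Corollary 1

We verify (3) with $N$ replaced by $N'=N^{C'}$ for a large constant $C'$, and then apply Theorem 1 with $N'$. Given the hidden layers, $f(z_i;\theta(0))$ is sub-Gaussian with norm at most $C\|h^L_i\|/\sqrt m$, which is at most $C$ w.o.p. So $\max_i|f(z_i;\theta(0))|\le C\log N$ except with probability $1/(4N)$.

(a) Here $c_i(t)=\eta y_i/(1+e^{y_if(z_i;\theta(t))})$. Thus $\sum_{t,i}|c_i(t)|\le n\eta T\le N^3$. The sign of $c_i(t)$ does not depend on $t$, so $|\alpha_i|\ge|c_i(0)|\ge N^{-C}$.

(b) Here $c(t)=\eta\,e(t)$, where $e_i(t)=y_i-f(z_i;\theta(t))$. We use Section 4 with $N'$ in place of $N$ and work on $\Omega_1$. Let $K$ be the Gram matrix of the gradients $\nabla f(z_i;\bar\theta)$. By Lemma 2(i) and $\eta\le c/n$, we have $0\preceq\eta K\preceq I$.

Suppose $\|e(t')\|\le\|e(0)\|+t'/T$ for all $t'\le t<T$. The coefficients up to time $t$ then have total magnitude at most $\eta T\sqrt n(\|e(0)\|+1)\le N'$. So $\theta(t)$ and $\theta(t+1)$ lie in $\mathcal B$. Integrate the gradient along the segment between them; this is valid for backpropagation in the piecewise linear case as well [4]. Lemma 2(i) gives
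$$
e(t+1)=(I-\eta K)e(t)+\tilde O(m^{-1/6}).
$$
This continues the induction and proves the first condition in (3).

It also gives $\alpha=Ae(0)+\tilde O(m^{-1/6})$, where $A=\eta\sum_{t<T}(I-\eta K)^t$. The matrix $A$ is independent of the labels, and $A_{ii}\ge\eta$. Given $\theta(0)$ and the other labels, $(Ae(0))_i$ therefore has density at most $N/\eta\le N^2$. Hence $\min_i|(Ae(0))_i|\ge N^{-7}$ except with probability $2N^{-4}\le1/(4N)$. This proves the second condition in (3). ∎

## Appendix C. Proof of Theorem 2

Fix the data. Let $P$ be the law of $\theta(0)$ and $\mathbf p$ its density. Write a GD step as $\Phi(\theta)=\theta+V(\theta)$, where $V=\sum_ic_i\nabla f(z_i;\cdot)$ and $|c_i|\le\eta$. We first prove that
$$
P(A_m)\to0\quad\Longrightarrow\quad P(\Phi^{-1}A_m)\to0. \tag{15}
$$
Let $\mathcal K$ be the set of $\theta$ with all entries in $(-b,b)$ and all $\|W^\ell\|<C\sqrt m$. It is convex and $P(\mathcal K)\to1$. On $\mathcal K$ we have $\|h^\ell\|,\|u^\ell\|\le C\sqrt m$ and $\|\nabla f\|\le C$, and the Jacobians of $g^\ell$ and $h^\ell$ in $\theta$ have norm at most $C$. Below, $O_P(1)$ means bounded in probability under $P$ as $m\to\infty$.

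**The determinant.** Let dots denote derivatives along a line in parameter space. Then
$$
\ddot f=\frac1{\sqrt m}\sum_{\ell,k}u^\ell_k\sigma''(g^\ell_k)(\dot g^\ell_k)^2+\frac2{\sqrt m}\langle\dot a,\dot h^L\rangle+\frac2m\sum_{\ell\ge2}\langle\Sigma^\ell u^\ell,\dot W^\ell\dot h^{\ell-1}\rangle .
$$
On $\mathcal K$, the first quadratic form has Frobenius norm at most $C$. Its trace is the inner product of $a$ with a vector of norm at most $C$ that depends only on the hidden layers, so the trace is $O_P(1)$. Each other form has rank at most $2m$ and norm at most $C/\sqrt m$. It has trace zero because it pairs different layers.

Consequently the symmetric matrix $DV$ satisfies $\|DV\|_F\le Cn\eta\le1/2$ on $\mathcal K$, and $\operatorname{tr}DV=O_P(1)$. So $\Phi$ is injective on $\mathcal K$, and
$$
\log\det(I+DV)\ge\operatorname{tr}DV-\|DV\|_F^2\ge-O_P(1).
$$

**The density ratio.** Let $d_k=b-|\theta_k|$ for each coordinate $\theta_k$. For $2\le\varsigma<1+\gamma$ we have $\mathbb Ed_k^{-\varsigma}<\infty$. We claim that
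$$
\mathbb E\Big[\mathbf 1_{\mathcal K}\sum_k|\partial_kf/d_k|^\varsigma\Big]=O(m^{1-\varsigma/2}). \tag{16}
$$
Indeed, given the hidden layers, the entries of $u^\ell$ have bounded moments on $\mathcal K$. The entries of $h^{\ell-1}$ have bounded moments when the earlier layers obey their norm bounds, and they are independent of $W^\ell$. Likewise $h^L$ is independent of $a$. By (1), the first and output layers contribute $O(m^{1-\varsigma/2})$ and each other layer contributes $O(m^{2-\varsigma})$. This proves (16).

Taking $\varsigma=2$ gives $\sum_kV_k^2/d_k^2=O_P(1)$. Taking $\varsigma>2$, which is possible since $\gamma>1$, gives $\max_k|V_k|/d_k\to0$ in probability. Since $|(\log\rho)''(y)|\le C(b-|y|)^{-2}$, Taylor's formula yields
$$
\log\frac{\mathbf p(\Phi(\theta))}{\mathbf p(\theta)}=\sum_ic_i\langle\nabla\log\mathbf p,\nabla f(z_i;\theta)\rangle+O_P(1).
$$
The entries of $\nabla\log\mathbf p$ are i.i.d., centered, and have finite variance. Denote its blocks by $\Xi^1,\dots,\Xi^L,\Xi^a$. The derivative of $h^L$ in this direction satisfies
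$$
\|\dot h^L\|\le C\|\Xi^1z_i\|+\frac C{\sqrt m}\sum_{\ell\ge2}\|\Xi^\ell h^{\ell-1}\|=O_P(\sqrt m),
$$
because $\Xi^\ell$ is independent of $h^{\ell-1}$. Each inner product above equals $(\langle\Xi^a,h^L\rangle+\langle a,\dot h^L\rangle)/\sqrt m$. Conditioning on the hidden layers shows that it is $O_P(1)$.

**Conclusion.** The variable $\Gamma=\mathbf 1_{\mathcal K}\,\mathbf p(\Phi(\theta))\det(I+DV)/\mathbf p(\theta)$ is thus bounded away from zero in probability. By injectivity and change of variables, $P(A_m)\ge\mathbb E[\Gamma\,\mathbf 1\{\Phi(\theta)\in A_m\}]$, which proves (15). Iterating, (15) also holds for the $T$-fold composition of $\Phi$. Passing to level sets, for any functions $0\le\varphi_m\le1$,
$$
\mathbb E\varphi_m(\theta(0))\to0\quad\Longrightarrow\quad\mathbb E\varphi_m(\theta(T))\to0. \tag{17}
$$

Now let $X=(x_1,\dots,x_n)$ be random. Let $\varphi_m(\theta,X)$ be the probability that the estimator, run on $\theta$, returns a point within $\varepsilon_m$ of some $\pm x_i$. Since $\theta(0)$ is independent of $X$ and $d\ge2$, we have $\mathbb E\varphi_m(\theta(0),X)\to0$. Every subsequence therefore has a further subsequence along which $\mathbb E[\varphi_m(\theta(0),X)\mid X]\to0$ almost surely. Along it, (17) and dominated convergence give $\mathbb E\varphi_m(\theta(T),X)\to0$. This proves the theorem. ∎

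## Appendix D. Auxiliary Results

The concentration, correlation and VC inequalities used above can be found in [5, 17], and the facts on log-concave densities in [6]. We also use the stability of Jennrich's tensor decomposition algorithm, in the following form.

**Proposition 2** ([3, Theorem 2.3]; see also [8]). *Let $M=\sum_{i=1}^nA_i\otimes B_i\otimes C_i$ be a three-way tensor with dimensions at most $K$, where $K\ge2$. Suppose that:*

- *the matrices with columns $A_i$ and $B_i$ have rank $n$ and singular values in $[1/K,K]$;*
- *$1/K\le\|C_i\|\le K$ for all $i$;*
- *$|\langle C_i,C_k\rangle|\le(1-1/K)\|C_i\|\|C_k\|$ for $i\ne k$.*

*There is an absolute constant $C_0$ and a randomized algorithm with the following guarantee for $0<\varepsilon<1$. Given $n$ and a tensor within $(\varepsilon/K)^{C_0}$ of $M$ entrywise, it runs in time $\mathrm{poly}(K,1/\varepsilon)$. With probability at least $1-\varepsilon$, it returns the $n$ terms $A_i\otimes B_i\otimes C_i$, in some order, each with error at most $\varepsilon$.*
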